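# How Far Must Outliers Stay From Jumps? The Limits of Regularized $L^1$ Super-Resolution With Sinc Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation (TV) has been reported to help $L^1$ super-resolution remove outliers when the interpolation kernel has finite length, and to help little with the exact sinc kernel. We study what regularization can achieve with the sinc. We consider $N$ periodic images of side $l$, known translations, an even zoom $M$, and at most $K$ outliers per pixel. A guard distance separates the jumps of the signal from the outliers and from each other. In 1D, with more than $M$ distinct translations and $K<N/2$, the least guard for which TV always recovers the signal has order $l^\theta$, with an explicit $\theta\in[0,1/2]$. When $\theta>0$, and in particular when $K>N/4$, every regularizer, convex or not, needs a guard that grows as a power of $l$. With $2M$ half-pixel translations, TV and a guard independent of $l$ raise the tolerated $K$ from at most $1$ to $M/2$. In 2D, with well spread translations and a guard independent of $l$, the best tolerated fraction $K/N$ over all regularizers has order $1/M$. TV attains this order, against $O(1/M^2)$ without regularization.

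**Keywords** super-resolution, outliers, total variation, sinc interpolation, lower bounds

## 1 Introduction

An $L^1$ data fit removes outliers from a band-limited signal if they occupy a small part of every Nyquist cell (Logan 1965; Donoho and Logan 1992). In multi-image super-resolution, it forgives a fraction of contaminated images (Traonmilin et al. 2013). This fraction decays with the zoom, because outliers can gather in a small part of a low resolution pixel.

Traonmilin, Ladjal and Almansa (2015) asked whether a sparsity prior increases robustness. They found that TV helps when outliers avoid the jumps of the signal. Their Proposition 10 gives a range of regularization parameters for a kernel of length $2p+1$, when outliers are about $p$ away from the jumps and the jumps are about $2p$ apart. The argument does not extend to the sinc, for which one outlier affects every pixel. They conclude that the sinc model gains little from TV.

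Other results on joint recovery of signal and outliers use a rapidly decaying kernel and separated outliers (Bernstein and Fernandez-Granda 2019), or randomly placed outliers (Fernandez-Granda et al. 2018). We know of no earlier worst-case guarantee that TV improves sinc super-resolution, and of no matching limit for arbitrary regularizers.

This article studies the following question: with the sinc kernel, how large must the guard $p$ be, and can another regularizer do better than TV?

### 1.1 Outline and contributions

**Section 2** describes the model. In **Section 3**, we show that, far from the jumps of a signal, the $N$ samples of one pixel are close to an affine function of the numbers $\sin\pi t_i$, where the $t_i$ are the translations.

**Section 4** treats the 1D problem, for even $M$, more than $M$ distinct translations and $K<N/2$. The least guard for TV has order $l^\theta$, where $\theta$ is computed from the $L^1$ fit of a straight line at the points $\sin\pi t_i$ (Theorems 1 and 2). If any regularizer succeeds with a bounded guard, so does TV. This is impossible for $K>N/4$, and suitable translations reach $K=N/4$. If $0$ is a median of the $\sin\pi t_i$, the guard needed by TV is optimal among all regularizers up to a constant factor.

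In **Section 5**, we show that in 2D, for well spread translations, TV with a bounded guard forgives a fraction of order $1/M$. No regularizer improves this order, even with a guard $l^\vartheta$ for a fixed $\vartheta<1/2$ (Theorem 3).

## 2 Multi-image acquisition model

### 2.1 Forward model

Let $M$ be even and $n=Ml$. A high resolution signal is a real vector $u$ indexed by $\mathbb Z/n\mathbb Z$. Positions are represented in $(-n/2,n/2]$, so $|x|$ is a distance on the circle. We write $\langle x\rangle=1+|x|$. The sinc interpolant of $u$ is

$$Iu(x)={\sum_\xi}'\hat u(\xi)e^{\mathrm i\xi x}=\sum_j u_jD(x-j),\qquad D(x)=\frac{\sin\pi x}{n\tan(\pi x/n)}.$$

Here $\xi$ runs over $\frac{2\pi}n\mathbb Z\cap[-\pi,\pi]$, and the prime halves the two end terms.

We index low resolution pixels by their positions $m\in M\mathbb Z/n\mathbb Z$. Given translations $t_1,\dots,t_N\in[0,M)$, the acquisition operator is

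$$(Au)_{m,i}=Iu(m+t_i).$$

The vector $(Au)_m\in\mathbb R^N$ collects the samples of pixel $m$.

**In Sections 3 and 4, at least $M+1$ of the $t_i$ are distinct.** We set $s_i=\sin\pi t_i$. The $s_i$ are not all equal, because $\sin\pi t$ takes each value at most $M$ times on $[0,M)$. In these two sections, constants $c,C>0$ and implied constants depend only on $M$, $N$, $K$ and the translations.

### 2.2 Variational formulation

We observe $w=Au_0+z$, where $z$ is arbitrary on a set $T$ of samples and zero elsewhere. We minimize

$$\|Au-w\|_1+R(u).\tag{1}$$

A *regularizer* $R$ is any function with values in $\mathbb R\cup\{+\infty\}$. It may depend on the model but not on $w$. The main example is $\lambda\,\mathrm{TV}(u)=\lambda\|\Psi u\|_1$, where $(\Psi u)_j=u_j-u_{j-1}$ and $\lambda\ge0$. The *jumps* of $u$ are the points of the support of $\Psi u$.

## 3 Forgiving regularizers

### 3.1 Definitions

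**Definition 1 (Admissible pair.)** Let $p\ge1$ be an integer and $T_m=\{i:(m,i)\in T\}$. The pair $(u_0,T)$ is $(K,p)$-admissible if:

1. the jumps of $u_0$ are at least $2p$ apart;
2. $|T_m|\le K$ for every pixel $m$;
3. $T_m$ is empty whenever $m$ is at distance less than $p$ from a jump.

**Definition 2 (Forgiving regularizer.)** $R$ is $(K,p)$-forgiving if $u_0$ is the unique minimizer of (1) for every admissible $(u_0,T)$ and every $z$ supported on $T$.

### 3.2 A sufficient condition and a necessary condition

Let $\Phi_T(h)=\|(Ah)_{T^c}\|_1-\|(Ah)_T\|_1$. Part (a) below is the non-concentration criterion of Traonmilin et al. (2015).

**Lemma 1** *(a) Let $L$ be the set of jumps of $u_0$. Suppose that for all $h\ne0$, with $g=\Psi h$,*

$$\Gamma(h):=\Phi_T(h)+\lambda\big(\|g_{L^c}\|_1-\|g_L\|_1\big)>0.$$

*Then $u_0$ is the unique minimizer of (1) for $R=\lambda\,\mathrm{TV}$ and every $z$ supported on $T$.*

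*(b) If $(u,T)$ and $(u',T)$ are admissible, $u\ne u'$ and $\Phi_T(u'-u)\le0$, then no regularizer is $(K,p)$-forgiving.*

*Proof* (a) By the triangle inequality, passing from $u_0$ to $u_0+h$ increases (1) by at least $\Gamma(h)$.

(b) Let $h=u'-u$ and let $R$ be forgiving. The data $Au+(Ah)_T$ give $R(u)<R(u')+\Phi_T(h)$. The data $Au'-(Ah)_T$ give $R(u')<R(u)+\Phi_T(h)$. Both values of $R$ are therefore finite, and adding gives $\Phi_T(h)>0$. □

*Remark 1* If $K\ge N/2$, part (b) applied to two constant signals excludes every regularizer and every guard.

### 3.3 The tail of the sinc

Let $\kappa(x)=\cot(\pi x/n)/(2n)$, with $\kappa(0)=0$. For $x\neq0$,

$$\kappa(x)=\frac1{2\pi x}+O(1/n),\qquad|\kappa'(x)|\le \frac C{x^2}.\tag{2}$$

For integers $j$ and $x$, splitting the sum at $|m-x|=2|j-x|$ gives

$$\sum_m|\kappa(m-j)-\kappa(m-x)|\le C\log(2+|j-x|).\tag{3}$$

We also use the following fact. If $E\in C^2[-\pi,\pi]$ and $E(\pi)=E(-\pi)$, then for integer $m$,

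$${\sum_\xi}'\hat g(\xi)E(\xi)e^{\mathrm i\xi m}=\sum_je(m-j)g_j,\qquad|e(r)|\le C\|E\|_{C^2}\langle r\rangle^{-2}.\tag{4}$$

Indeed, two integrations by parts give this decay for the Fourier coefficients of $E$, and $e$ is obtained by summing them over residue classes modulo $n$.

**Lemma 2 (Tail expansion.)** *There are kernels with $|e_i(r)|\le C\langle r\rangle^{-2}$ such that, for all $h$ and $g=\Psi h$,*

$$(Ah)_{m,i}=h_m+s_ib_m+\sum_je_i(m-j)g_j,\qquad b_m=\sum_j(-1)^j\kappa(m-j)g_j.\tag{5}$$

*Proof* The function

$$E(\xi)=\frac{e^{\mathrm it_i\xi}-1}{1-e^{-\mathrm i\xi}}-\frac{\mathrm i\xi s_i}{2\pi}$$

is smooth on $[-\pi,\pi]$ and equals $(\cos\pi t_i-1)/2$ at both ends. Since $\hat g=(1-e^{-\mathrm i\xi})\hat h$, the left side of (4) is

$$Ih(m+t_i)-h_m-\frac{s_i}{2\pi}(Ig)'(m).$$

Finally, $D'(r)=2\pi(-1)^r\kappa(r)$ for integer $r$, and $m$ is even. □

**Lemma 3 (Local inversion.)** *For each $\eta>0$ there is a $\rho$, independent of $l$, such that for all $h$ and $j$, with $g=\Psi h$,*

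$$|g_j|\le\rho\sum_{|m-j|\le\rho}\|(Ah)_m\|_1+\eta\sum_{j'}\langle j-j'\rangle^{-2}|g_{j'}|.$$

*Proof* The functions $e^{\mathrm i(m+t_i)\xi}$, $m\in M\mathbb Z$, span a dense subspace of $C^3[-\pi,\pi]$. We recall the classical argument (see Young 1980). If a continuous functional $\ell$ annihilates them, then $G(\zeta)=\ell(e^{\mathrm i\zeta\,\cdot})$ is entire, and

$$|G(\zeta)|=O\big((1+|\zeta|)^3e^{\pi|\operatorname{Im}\zeta|}\big).$$

The mean of $\log|G|$ on $|\zeta|=r$ is thus at most $2r+O(\log r)$. But $G$ has at least $2r(M+1)/M-O(1)$ zeros in $[-r,r]$. Jensen's formula forces $G=0$. Hence $\ell$ annihilates all polynomials, and $\ell=0$.

By translation we may assume $0\le j<M$. Let $F_0(\xi)=e^{\mathrm ij\xi}(1-e^{-\mathrm i\xi})$. A dense subspace meets every closed subspace of finite codimension in a dense subset of it. So $F_0$ is a $C^3$ limit of finite sums $F=\sum v_{m,i}e^{\mathrm i(m+t_i)\xi}$ with $F(0)=0$ and $F(\pi)=F(-\pi)$.

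Then $E=(F-F_0)/(1-e^{-\mathrm i\xi})$ has equal end values and an arbitrarily small $C^2$ norm. Moreover,

$$\sum v_{m,i}(Ah)_{m,i}-g_j={\sum_\xi}'\hat g(\xi)E(\xi).$$

The result follows from (4), since $F$ does not depend on $l$. □

## 4 The case of 1D super-resolution

### 4.1 The guard exponents

Let $K<N/2$. Define $\sigma(a)=\sum_i|s_i-a|$, $\sigma_*=\min_a\sigma(a)>0$, and

$$X_K=\max_{a\in\mathbb R,\ |J|\le K}\Big(\sum_{i\in J}|s_i-a|-\sum_{i\notin J}|s_i-a|\Big),\qquad\mu=\max(X_K,0).\tag{6}$$

The maximum exists because $2K<N$. The sign of $X_K$ is the classical breakdown criterion for the $L^1$ fit of a line at the points $s_i$ (He et al. 1990; Ellis and Morgenthaler 1992). Our exponents are

$$\theta=\frac{\mu}{\mu+\sigma_*},\qquad\theta_0=\frac\mu{\mu+\sigma(0)}.$$

If $a_*$ is a median of the $s_i$, the bracket in (6) is at most $\sigma(a_*)-(N-2K)|a-a_*|$. Thus $\mu\le\sigma_*$ and $0\le\theta_0\le\theta\le1/2$.

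**Lemma 4** *If $|J|\le K$, every vector in $[-1,1]^J$ extends to a vector $v\in[-1,1]^N$ with $\sum v_i=0$ and $|\sum s_iv_i|\le\mu$.*

*Proof* The pairs $(\sum v_i,\sum s_iv_i)$, over all extensions, form a compact convex set. If it misses $\{0\}\times[-\mu,\mu]$, strict separation gives $(a,b)$ with

$$\sum_{i\notin J}|a+bs_i|+\sum_{i\in J}v_i(a+bs_i)<-\mu|b|.$$

This contradicts (6) if $b\ne0$, and $2K<N$ if $b=0$. □

### 4.2 Sinc super-resolution benefits from TV

**Theorem 1** *Let $K<N/2$. There are $c,C>0$ such that $\lambda\,\mathrm{TV}$ is $(K,p)$-forgiving whenever*

$$p\ge Cl^\theta\qquad\text{and}\qquad C(1+\theta\log l)\le\lambda\le c\sqrt p.$$

*In particular, a suitable $\lambda$ exists for some $p=O(l^\theta)$.*

The proof uses the clean samples around each jump to cancel the tails of all the outliers at that jump. As in Candès and Fernandez-Granda (2014), the coefficients come from a diagonally dominant system.

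*Proof* Fix an admissible $(u_0,T)$ with jump set $L$, and $h\ne0$. Let $g=\Psi h$. We show that $\Gamma(h)>0$. For constant $h$ this follows from $2K<N$, so we assume $g\ne0$.

Let $d_j$ be the distance from $j$ to $L$, with $d_j=\infty$ if $L$ is empty. A nonempty $L$ has at least two points, and then $p\le n/4$. If $d_j<p$, the nearest jump is unique. Set

$$S=\sum_{m:\,d_m<p}(1+d_m)^{-1/2}\|(Ah)_m\|_1.$$

We use two parameters, $\varepsilon\in(0,1]$ and $r_1\ge2$, which are fixed in Step 4. The constants in Steps 1–3 do not depend on them.

*Step 1: a dual vector.* If $d_m\ge p$, let $v_m\in[-1,1]^N$ be the extension, given by Lemma 4, of the values $-\operatorname{sign}(Ah)_{m,i}$ on $T_m$.

Let $v^*$ equal $1$ on the $\lfloor N/2\rfloor$ largest $s_i$, $-1$ on the $\lfloor N/2\rfloor$ smallest, and $0$ on the remaining index, if any. Then $\sum v_i^*=0$ and $\sum s_iv_i^*=\sigma_*$. Define

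$$\varphi(r)=\operatorname{sign}(r)\big(1-\langle r\rangle^{-1/2}\big)\quad\text{for }r_1\le|r|\le p/2,$$

and $\varphi(r)=0$ otherwise. If $|m-x|<p$ with $x\in L$, set $v_m=\gamma_x\varphi(m-x)v^*$.

Let $\beta_m=\sum_is_iv_{m,i}$ and $Q_j=\sum_m\beta_m\kappa(m-j)$. We claim that the $\gamma_x$ can be chosen in $[-1,1]$ so that

$$Q_x=0\quad\text{for all }x\in L.\tag{7}$$

If $\mu=0$, take $\gamma=0$, which gives $\beta=0$. If $\mu>0$, condition (7) reads $\sigma_*B\gamma=-q$, where

$$B_{xx'}=\sum_m\varphi(m-x')\kappa(m-x),\qquad q_x=\sum_{m:\,d_m\ge p}\beta_m\kappa(m-x).$$

By (2),

$$|q_x|\le\frac\mu{\pi M}\log\frac np+C,\qquad B_{xx}\ge\frac1{\pi M}\log\frac p{r_1}-C.$$

The function $\varphi$ is odd and has total variation at most $4$, so $\sum_m\varphi(m-x')=O(1)$. For $x'\ne x$, comparing $\kappa(m-x)$ with $\kappa(x'-x)$ therefore gives

$$|B_{xx'}|\le\frac{Cp^2}{|x-x'|^2}+\frac C{|x-x'|}.$$

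The jumps are $2p$ apart, and $p\ge l^\theta$ with $\theta>0$. Hence $\sum_{x'\ne x}|B_{xx'}|\le C+C(\log n)/p\le C$. By diagonal dominance, a solution with $\|\gamma\|_\infty\le1$ exists as soon as

$$\sigma_*\log(p/r_1)\ge\mu\log(n/p)+C.$$

This holds for $p\ge Cr_1l^\theta$, which proves the claim.

*Step 2: the data term.* A pixel with $d_m\ge p$ contributes at least $v_m\cdot(Ah)_m$ to $\Phi_T(h)$. The other pixels are clean and satisfy $\|v_m\|_\infty\le1-(1+d_m)^{-1/2}$. Thus $\Phi_T(h)\ge S+v\cdot Ah$. Each $v_m$ has zero sum, so (5) gives

$$\Phi_T(h)\ge S-\sum_j|Y_j||g_j|,\qquad Y_j=(-1)^jQ_j+\sum_{m,i}v_{m,i}e_i(m-j).\tag{8}$$

We have

$$|Y_j|\le C(1+\theta\log l)\qquad\text{and}\qquad|Y_j|\le Cr_1^{-1/4}\sqrt{1+d_j}.\tag{9}$$

The first bound follows from (2), since $\beta=0$ when $\theta=0$. For the second, let $x$ be a jump nearest to $j$, and write $Q_j=Q_j-Q_x$ by (7). The vector $v_m$ vanishes for $|m-x|<r_1$. If $d_j\le r_1/2$, then (2) and the decay of the $e_i$ give $|Y_j|\le C(1+d_j)/r_1$. If $d_j>r_1/2$, then (3) gives $|Y_j|\le C\log(2+d_j)$. In both cases the second bound follows.

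*Step 3: the TV term.* Suppose that $\lambda\le\varepsilon\sqrt{p/2}$ and $p>2M+2$. Put $\nu_j=\min(\lambda,\varepsilon\sqrt{d_j})$. Let $\tau_j=\operatorname{sign}(g_x)(\lambda-\nu_j)$ if $j$ is within $p/2$ of a jump $x$, and $\tau_j=0$ otherwise. Then

$$\lambda\big(\|g_{L^c}\|_1-\|g_L\|_1\big)\ge\sum_j\nu_j|g_j|-\sum_j\tau_jg_j,\qquad\sum_j\tau_jg_j=\sum_j(\tau_j-\tau_{j+1})h_j.$$

The difference $|\tau_j-\tau_{j+1}|$ is at most $C\varepsilon(1+d_j)^{-1/2}$, and vanishes for $d_j\ge p/2+1$. Using two different values of $s_i$, we can eliminate $b_m$ from (5). For $m\le j<m+M$ this gives

$$|h_j|\le C\|(Ah)_m\|_1+C\sum_{j'}\langle j-j'\rangle^{-2}|g_{j'}|.$$

Consequently, for a constant $C_1\ge1$,

$$\lambda\big(\|g_{L^c}\|_1-\|g_L\|_1\big)\ge\sum_j\nu_j|g_j|-C_1\varepsilon\big(S+\|g\|_1\big).\tag{10}$$

*Step 4: choice of the parameters.* Let $r_0=4(C_1+3)^2$. We apply Lemma 3 with a small fixed $\eta$ and sum over $d_j<r_0$. For $p>r_0+\rho$, this gives a constant $C_2$ such that

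$$(C_1+3)\sum_{j:\,d_j<r_0}|g_j|\le C_2S+\|g\|_1.\tag{11}$$

Set $\varepsilon=1/(C_1+C_2)$. Choose $r_1$ so that the second bound in (9) is at most $\frac\varepsilon2\sqrt{1+d_j}$. Choose the constants of the theorem so that all the conditions above hold, and so that $\lambda\ge2\|Y\|_\infty$ and $\lambda\ge\varepsilon\sqrt{r_0}$.

Then $|Y_j|\le\nu_j/2+\varepsilon$ for all $j$, and $\nu_j/2\ge(C_1+3)\varepsilon$ when $d_j\ge r_0$. Adding (8) and (10), and then using (11), we obtain

$$\Gamma(h)\ge(1-C_1\varepsilon)S+2\varepsilon\|g\|_1-(C_1+3)\varepsilon\sum_{j:\,d_j<r_0}|g_j|\ge\varepsilon\|g\|_1>0.$$

Lemma 1(a) concludes the proof. □

### 4.3 The limits of regularization

**Theorem 2** *Let $K<N/2$ and $\mu>0$. There is a $c>0$ such that:*

*(a) if $p\le cl^{\theta_0}$, no regularizer is $(K,p)$-forgiving;*

*(b) if $p\le cl^{\theta}$, $\lambda\,\mathrm{TV}$ is not $(K,p)$-forgiving for any $\lambda\ge0$.*

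*Proof* For small $c$ we have $p\le n/32$. Let $(a_1,J)$ attain the maximum in (6). Let $a=0$ for part (a), and let $a$ be a median of the $s_i$ for part (b). Set $x_0=0$ if $a\le0$, and $x_0=1$ otherwise.

*Step 1: staircases.* Suppose that all the jumps of a signal $f$ have the same parity. Since $\sum_j(\Psi f)_j=0$, formulas (5) and (3) give

$$\sum_{m,i}|(Af)_{m,i}-f_m|\le C\sum_j|(\Psi f)_j|\log(2+|j|).\tag{12}$$

To an increasing finite sequence $(y_k)$ of nonnegative even integers, we associate the staircase

$$\sum_k\frac1{y_{k+1}}\Big(\mathbf 1_{x_0+[y_k,y_{k+1})}-\mathbf 1_{x_0+[-y_{k+1},-y_k)}\Big).$$

Let $f^0$ be the staircase of $y_k=2k$, $0\le k\le p$. Let $f^1$ be that of $y_k=2pk^2$, $1\le k\le\sqrt{n/(8p)}$. For both, the right side of (12) is $O(1)$.

Up to a total error $O(1)$ over all pixels, $f^0_m$ equals $1/m$ for $0<|m|\le2p$ and $0$ elsewhere. In the same sense, $f^1_m$ equals $1/m$ for $|m|>2p$ and $0$ elsewhere. Indeed, the $k$-th step of $f^1$ has $O(pk)$ pixels, each with error $O(1/(pk^3))$, and the last step ends at distance at least $n/16$ from $x_0$.

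*Step 2: the test vector.* With $\delta_0$ the unit impulse at $0$, let

$$h=\pi\delta_0-af^0-a_1f^1.$$

For $m\ne0$ we have $\pi D(m+t_i)=s_i/m+O(m^{-2}+n^{-1})$. Hence, up to a total error $O(1)$, the sample $(Ah)_{m,i}$ equals $(s_i-a)/m$ for $0<|m|\le2p$, and $(s_i-a_1)/m$ for $|m|>2p$.

Let $Z$ consist of $x_0$ and the points $x_0\pm2pk^2$ used in $f^1$. These points are at least $2p$ apart. Set $T_m=J$ if $m$ is at distance at least $2p$ from $Z$, and $T_m=\emptyset$ otherwise. All pixels with $|m|\le2p$ are clean. The sum of $1/|m|$ over the other clean pixels is $O(\sum_k k^{-2})=O(1)$. Therefore

$$\Phi_T(h)=\frac2M\Big(\sigma(a)\log p-\mu\log\frac np\Big)+O(1).\tag{13}$$

If $p\le cl^{\mu/(\mu+\sigma(a))}$, we can make (13) smaller than any given negative constant by decreasing $c$.

*Step 3: proof of (a).* Here $a=x_0=0$. Take $u=\pi\mathbf 1_{[1,8p)}$ and $u'=u+h=\pi\mathbf 1_{[0,8p)}-a_1f^1$. The jumps of $u$ are $1$ and $8p$, and those of $u'$ lie in $Z$. Both signals are admissible with $T$, so Lemma 1(b) applies.

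*Step 4: proof of (b).* Suppose that $\lambda\,\mathrm{TV}$ is forgiving. With no outliers, the signal $\mathbf 1_{[0,2p)}$ must be preferred to $0$. By (12), this gives $2\lambda<\|A\mathbf 1_{[0,2p)}\|_1\le Cp$.

Let $g=\Psi h$. The jump of $f^0$ at $x_0$ is $1$, and its other jumps have total size $1$. Also $\Psi\delta_0=\delta_0-\delta_1$ and $\mathrm{TV}(f^1)\le C/p$. By the choice of $x_0$,

$$|g_{x_0}|=\pi+|a|,\qquad\sum_{j\ne x_0}|g_j|\le\pi+|a|+C/p.$$

The signal $u_0=-g_{x_0}\mathbf 1_{[x_0,x_0+8p)}$ is admissible with $T$, and $\mathrm{TV}(u_0+h)\le\mathrm{TV}(u_0)+C/p$. For $z=(Ah)_T$, passing from $u_0$ to $u_0+h$ changes (1) by at most $\Phi_T(h)+C\lambda/p\le\Phi_T(h)+C$. By (13) this is negative for small $c$, a contradiction. □

**Corollary 1** *Let $K<N/2$. Let $p_{\rm TV}$ be the least guard for which some $\lambda\,\mathrm{TV}$ is forgiving, and $p_{\rm opt}$ the least guard for which some regularizer is. Then*

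$$p_{\rm TV}\asymp l^\theta,\qquad cl^{\theta_0}\le p_{\rm opt}\le p_{\rm TV}.$$

*Each of the two is bounded in $l$ if and only if $X_K\le0$. If $0$ is a median of the $s_i$, then $p_{\rm opt}\asymp p_{\rm TV}$.*

### 4.4 On the choice of the translations

The figure of one quarter in the next result is familiar from $L^1$ regression (Ellis and Morgenthaler 1992). We include the short proof.

**Proposition 1** *If $N/4<K<N/2$, then $X_K>0$. Thus every regularizer needs a guard that grows as a power of $l$.*

*Proof* Let $U$ and $V$ be disjoint sets indexing the $K$ largest and the $K$ smallest $s_i$. Let $a=\min_Us_i$ and $a'=\max_Vs_i$. Adding the brackets in (6) for $(a',U)$ and $(a,V)$ gives $2X_K\ge(4K-N)(a-a')$. This settles the case $a>a'$.

If $a=a'$, fewer than $K$ values lie strictly on each side of $a$. Let $J$ consist of the side with the larger total deviation from $a$, and of one index from the other side if there is one. The bracket is then positive. □

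**Proposition 2 (Half-pixel translations.)** *Let $N=2M$ and $t_i=(i-1)/2$. For $1\le K<N/2$,*

$$p_{\rm opt}\asymp p_{\rm TV}\asymp l^{\max(0,\,1-N/(4K))}.$$

*In particular, TV with a bounded guard forgives $K=M/2$. Without regularization, $K=2$ is not forgiven for any guard.*

*Proof* The values $1,0,-1$ occur $N/4$, $N/2$ and $N/4$ times among the $s_i$. Hence $\sigma_*=\sigma(0)=N/2$.

Let $K\ge N/4$. By symmetry we take $a\ge0$ in (6). The best $J$ gives $2(K-N/4)\max(a,1-a)$ for $a\le1$, and $N/2-(N-2K)a$ for $a\ge1$. So $X_K=2K-N/2$. For smaller $K$ we have $X_K\le X_{N/4}=0$. Corollary 1 gives the formula.

Now let $h=\delta_0+\delta_1$. At a half-integer $x$, we have $|Ih(x)|=2|\kappa(x)-\kappa(x-1)|$. The sum over the half-integers $x\ne1/2$ telescopes to $4\kappa(1/2)=Ih(1/2)$. If $T$ consists of the samples at $0$ and $1/2$, then $\Phi_T(h)=0$. So for $R=0$ and $z=(Ah)_T$, the signal $u_0=0$ is not the unique minimizer. □

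**Proposition 3 (Random translations.)** *Let the $t_i$ be independent and uniform on $[0,M)$. Let $N\to\infty$ with $K/N\to\alpha<1/2$. Almost surely, if $\alpha<1/4$ then $\theta=0$ for all large $N$, and if $\alpha\ge1/4$ then both $\theta$ and $\theta_0$ tend to*

$$\frac{\sin\pi\alpha-\cos\pi\alpha}{1+\sin\pi\alpha-\cos\pi\alpha}.$$

*Proof* The empirical quantile function of the $s_i$ converges in $L^1$ to that of $\cos\phi$, with $\phi$ uniform on $[0,\pi]$. So $\sigma_*/N$ and $\sigma(0)/N$ tend to $2/\pi$. The maximizing $a$ in (6) stays bounded, so $X_K/N$ tends to the corresponding maximum for this law.

For a given $a$, a best set has the form $J=[0,\phi_1]\cup[\pi-\phi_2,\pi]$, with $\phi_1+\phi_2=\pi\alpha$. We have $\cos\phi\ge a$ inside the first interval and $\cos\phi\le a$ inside the second. Let $v=-1$ on $[\phi_1,\frac\pi2+\phi_1-\phi_2]\cup[\pi-\phi_2,\pi]$, and $v=1$ elsewhere. Then $v$ has mean zero, and the bracket is at most

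$$\frac1\pi\int_0^\pi v(\phi)(\cos\phi-a)\,d\phi=\frac2\pi\Big(1+2y\sin\frac{\pi\alpha}2-2y^2\Big),\qquad y=\cos\frac{\phi_1-\phi_2}2.$$

This expression decreases on the range $\cos(\pi\alpha/2)\le y\le1$, so it is at most $\frac2\pi(\sin\pi\alpha-\cos\pi\alpha)$. The bracket takes this value for $J=[0,\pi\alpha]$ and $a=-\sin\pi\alpha$. Hence $X_K/N\to\frac2\pi(\sin\pi\alpha-\cos\pi\alpha)$. □

*Remark 2* If $q$ divides $l$, grouping $q$ consecutive pixels turns $(M,N)$ into $(qM,qN)$, and $K$ then counts outliers per group. With $q=2$, the results apply to odd zooms under this way of counting.

## 5 Application to images

Images are indexed by $(\mathbb Z/n\mathbb Z)^2$ and interpolated with the kernel $D(x_1)D(x_2)$. The translations lie in $[0,M)^2$. The operator $\Psi$ collects the horizontal and vertical differences, and $\mathrm{TV}(u)=\|\Psi u\|_1$.

In Definition 1, condition 1 now applies to the horizontal jumps within each row and to the vertical jumps within each column. Distances are taken in the maximum norm. Lemma 1 is unchanged.

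**Definition 3** The translations are *well spread* if each of the $100M^2$ squares of side $1/10$ that tile $[0,M)^2$ contains between $N/(200M^2)$ and $N/(50M^2)$ of them.

By Chernoff's bound, independent uniform translations are well spread with high probability when $N/(M^2\log M)$ is large.

**Theorem 3** *There are absolute constants $c,C>0$ such that, for even $M$ and well spread translations:*

*(a) if $K\le cN/M$, there are $\lambda$ and $p$, depending only on $M$ and $N$, for which $\lambda\,\mathrm{TV}$ is $(K,p)$-forgiving for every $l$;*

*(b) if $0\le\vartheta<1/2$ and $K\ge CN/((1-2\vartheta)M)$, no regularizer is $(K,p)$-forgiving when $p=O(l^\vartheta)$ and $l$ is large;*

*(c) if $K\ge CN/M^2$ and $l$ is large, $R=0$ is not $(K,p)$-forgiving for any $p$.*

For (a), we apply the large sieve argument of Donoho and Logan (1992) only near the zero frequency and near the boundary of the band. TV controls the other frequencies.

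*Proof of (a)* Fix an admissible $(u_0,T)$ and $h\ne0$. Let $f=Ih$ and $g=\Psi h$. We identify samples with their positions.

*Step 1: sampling.* For a square $Q$ of side $\delta$ and a point $x_Q\in Q$, integrating along each coordinate gives

$$\int_Q|f-f(x_Q)|\le\delta\int_Q\big(|\partial_1f|+|\partial_2f|\big)+\delta^2\int_Q|\partial_1\partial_2f|.$$

Bernstein's inequality states that $\|\partial_rf\|_{L^1}\le\pi\|f\|_{L^1}$ when $f$ has its frequencies in $[-\pi,\pi]^2$ (Zygmund 1959, Ch. X). Summing over a tiling, we see that $\delta^2\sum_Q|f(x_Q)|$ differs from $\|f\|_{L^1}$ by at most $((1+\pi\delta)^2-1)\|f\|_{L^1}$.

First take $\delta=1/10$, with $x_Q$ minimizing $|f|$ on $Q$. Then take $\delta=1$, with integer $x_Q$. We obtain

$$\|Ah\|_1\ge\frac N{8M^2}\|f\|_{L^1},\qquad\|h\|_1\le(1+\pi)^2\|f\|_{L^1}.\tag{14}$$

*Step 2: the zero frequency and the boundary of the band.* Fix a smooth even $\chi$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Let

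$$\chi_0(\xi)=\chi(M\xi),\qquad\chi_1(\xi)=\chi_0(\xi-\pi)+\chi_0(\xi+\pi),\qquad\chi_2(\xi)=\chi(\xi/2\pi),$$

$$P=\chi_0\otimes\chi_0+\chi_1\otimes\chi_2+\chi_2\otimes\chi_1-\chi_1\otimes\chi_1.$$

Each term has a factor $\chi_0$ or $\chi_1$. So the kernel $\psi$ on $\mathbb R^2$ with Fourier transform $P$ satisfies

$$|\psi(x)|\le\frac CM\Big(1+\frac{|x_1|}M\Big)^{-2}\Big(1+\frac{|x_2|}M\Big)^{-2}.$$

The periodic extension of $T$ has at most $K$ points in each $M\times M$ cell. By Fubini's theorem and (14), for small $c$,

$$\sum_{x\in T}|\psi*f(x)|\le\frac{CK}M\|f\|_{L^1}\le\frac14\|Ah\|_1.$$

*Step 3: the other frequencies.* On $[-\pi,\pi]^2$, the function $1-P$ vanishes near the origin and near the boundary. For $r=1,2$, define

$$\hat G_r=(1-P)\,\frac{1-e^{\mathrm i\xi_r}}{|1-e^{\mathrm i\xi_1}|^2+|1-e^{\mathrm i\xi_2}|^2}$$

on this square, and $\hat G_r=0$ outside it. The $G_r$ are Schwartz functions. Poisson summation gives

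$$f(x)-\psi*f(x)=\sum_{r=1,2}\ \sum_{j\in\mathbb Z^2}G_r(x-j)\,g_{r,j}.$$

Write $e=(r,j)$ for the index of a difference. For some $C_1=C_1(M,N)$, we deduce

$$\Phi_T(h)\ge\frac12\|Ah\|_1-C_1\sum_e\frac{|g_e|}{1+\operatorname{dist}(e,T)}.\tag{15}$$

*Step 4: the TV term.* Let $d_e$ be the distance from $e$ to the nearest jump of the same direction in its own row or column. Argue as in Step 3 of Theorem 1, with the profile $\max(0,1-2d_e/p)$. Summation by parts along rows and columns gives

$$\|g_{L^c}\|_1-\|g_L\|_1\ge\sum_{e:\,d_e\ge p/2}|g_e|-\frac4p\|h\|_1.\tag{16}$$

If $d_e<p/2$ and $p\ge4M$, then $\operatorname{dist}(e,T)\ge p/4$. Take $\lambda=C_1$. Since $\|g\|_1\le4\|h\|_1$, inequalities (15) and (16) give

$$\Gamma(h)\ge\frac12\|Ah\|_1-\frac{20C_1}p\|h\|_1.$$

By (14), this is positive once $p$ exceeds a function of $M$ and $N$. □

*Proof of (b)* Let $u$ be the indicator of $[0,2p+2)^2$. Let $u'=u-h$, where $h=\delta_0\otimes(\delta_0+\delta_1)$ removes two pixels at a corner. Both images satisfy condition 1.

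We have $Ih(x)=D(x_1)F(x_2)$, with $F(y)=D(y)+D(y-1)$. For large $n$, $|F(y)|\le C\langle y\rangle^{-2}$ everywhere and $F\ge1/2$ on $[0,1]$. Write $t_i=(t_i^1,t_i^2)$ and set

$$W=\sum_{i,m_2}|\sin\pi t_i^1|\,|F(m_2+t_i^2)|.$$

For $H\ge1$, let $W_H$ be the part of this sum where $|m_2+t_i^2|\le H$. The translations are well spread, so $W\ge cN/M$ and $W-W_H\le CN/(MH)$. Choose $H$ of order $1/(1-2\vartheta)$ such that

$$W_H\ge\Big(1-\frac{1-2\vartheta}4\Big)W.$$

Let $T$ consist of the samples with $|m_1|\ge5p$ and $|m_2+t_i^2|\le H$. Then $|T_m|\le CHN/M\le K$, and both images are admissible with $T$. Summing over $m_1$ gives

$$\Phi_T(h)=\frac2{\pi M}\Big(W\log n-2W_H\log\frac np\Big)+O(1)\le-\frac{(1-2\vartheta)W}{\pi M}\log n+O(1),$$

where the error terms are bounded as $l\to\infty$. This is negative for large $l$, and Lemma 1(b) applies. □

*Proof of (c)* Take $u_0=0$ and $h=(\delta_0+\delta_1)\otimes(\delta_0+\delta_1)$. Let $T$ consist of the samples in $[-H,H]^2$. The bounds on $F$ give

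$$\|(Ah)_T\|_1\ge \frac{cN}{M^2},\qquad\|(Ah)_{T^c}\|_1\le \frac{CN}{M^2H},\qquad|T|\le \frac{CH^2N}{M^2}.$$

For a large absolute $H$ we get $\Phi_T(h)<0$, so $h$ fits the data $(Ah)_T$ better than $u_0$ does. □

## 6 Conclusion

A kernel of finite length is not needed for TV to remove outliers that avoid the jumps. The tail of the sinc does, however, limit what any regularizer can add to the $L^1$ data fit. In 1D, a bounded guard allows at most a quarter of the samples of each pixel to be outliers, and TV reaches this value with half-pixel translations. Between a quarter and a half, TV needs a guard of order $l^\theta$ with $0<\theta\le1/2$. In 2D, with well spread translations and a bounded guard, the best fraction has order $1/M$.

The constants in the guards depend on the zoom, and we did not estimate them. We also did not determine $p_{\rm opt}$ when $\theta_0<\theta$, or the best fraction in 2D for guards larger than $\sqrt l$.
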